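# A Short Convergence Proof for Operator Coefficient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Grcar found the exact condition under which a homogeneous operator coefficient method with constant coefficients solves $Ax=y$ for all data. The roots of certain scalar polynomials, one for each eigenvalue of $A$, must have largest magnitude $R<1$. A short proof is given here for every complex square matrix, defective or not. One identity eliminates $A$ from the residual recurrence, and Pascal's rule bounds what remains. No canonical form, companion matrix or determinant is needed. When $R>0$ the proof yields Grcar's residual and error bounds with an explicit polynomial factor. When $R=0$ those bounds can fail as originally stated, and the method is shown to terminate instead.

## 1. Introduction

This paper simplifies the convergence theory of operator coefficient methods. These are iterations for linear equations whose residuals obey a recurrence of order $m$ with polynomials of the matrix for coefficients. Grcar [6] introduced the class, and his Theorem 2 settles its convergence in the homogeneous, constant coefficient case.

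The difficulty in that theorem lies with defective matrices. The original proof differentiates the recurrence with respect to the eigenvalue and assembles the derivatives in Jordan blocks. The usual alternative passes to a matrix $m$ times as large, finds its eigenvalues, and then bounds its powers. Both can be avoided, because the residuals themselves satisfy a recurrence with *scalar* coefficients whose characteristic roots are the ones named in the theorem.

The paper has three results. First, the constant coefficient theorem is proved from a single fact of matrix theory, the existence of the minimal polynomial. Second, for a positive convergence rate $R$, the theorem's unspecified polynomial factor is given a formula. Its degree is the least possible in terms of $m$ and the degree of the minimal polynomial. Third, the statement is corrected for $R=0$.

Earlier proofs are surveyed first. The simplification is then explained and compared with them, and the theorem is stated with two examples. A last section records a brief proof, by a known argument, of Grcar's other theorem, which concerns varying coefficients. The proofs are collected in an appendix and rely on none of the references.

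The growth estimate used here adapts an idea of Putzer [8], in the discrete form given by Elaydi and Harris [5]. The closest treatment of the whole problem, apart from Grcar's, is that of Arjevani, Shalev-Shwartz and Shamir [1] [2].

## 2. Survey

This section describes the methods and the known ways to analyze them. A reader who wants only the new proof needs the notation below and Appendix 1.

The matrix $A$ is square and complex, and arithmetic is exact. An iterate $x_n$ has *residual* $r_n=y-Ax_n$ and, for nonsingular $A$, *error* $e_n=A^{-1}y-x_n=A^{-1}r_n$. Unmarked norms are any vector and matrix norms that are *consistent*, meaning $\|Bv\|\le\|B\|\,\|v\|$. A scalar added to an operator stands for that multiple of the identity.

> **Constant Coefficient, Homogeneous Oc$(k,m)$, 1989.** *Given $x_0,x_{-1},\ldots,x_{1-m}$, form for $n\ge1$*
> $$x_n=\sum_{j=1}^m c_{0,j}\,x_{n-j}+\sum_{i=1}^k\sum_{j=1}^m c_{i,j}\,A^{i-1}r_{n-j},\qquad\text{where}\quad\sum_{j=1}^m c_{0,j}=1.\tag{1}$$

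The complex numbers $c_{i,j}$ define the polynomials
$$P_j(\lambda)=c_{0,j}-\sum_{i=1}^k c_{i,j}\lambda^i,\qquad P(\lambda,X)=X^m-\sum_{j=1}^mP_j(\lambda)X^{m-j},$$
and the *convergence rate*
$$R=\max\{\,|z| : P(\lambda,z)=0\text{ for some eigenvalue }\lambda\text{ of }A\,\}.$$
Multiplying (1) by $A$ and subtracting from $y=\sum_j c_{0,j}\,y$ gives
$$r_n=\sum_{j=1}^mP_j(A)\,r_{n-j}.\tag{2}$$
For nonsingular $A$, multiplying by $A^{-1}$ gives the same recurrence for the errors.

### 2a. Convergence Proofs

> **Differentiation Proof, 1989.** *Bound the residual polynomials and their derivatives at each eigenvalue, and apply the bounds to the Jordan form of $A$.*

This is Grcar's proof [6, Appendix 1]. Its nine parts include the general solution of scalar recurrences, a closed form for inhomogeneous ones, and an induction on the order of differentiation.

> **Companion Matrix Proof.** *Stack $m$ consecutive residuals so that (2) becomes multiplication by a block companion matrix $C$. Show that $C$ has spectral radius $R$, and bound the powers of $C$.*

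This argument is folklore, and it appears to be the simplest one previously available. Arjevani [1, Chapter 2] gives a full account for real coefficient matrices; see also [2]. There the spectrum of $C$ comes from a determinant identity and simultaneous triangularization, and the powers are bounded through the Jordan form of $C$.

### 2b. Matrix Powers

The Jordan form has long been known to be avoidable for first order recurrences. Kwapisz [7] computes the powers of a matrix from the scalar recurrence supplied by the Cayley–Hamilton theorem. Putzer [8] for exponentials, and Elaydi and Harris [5] for powers, apply the linear factors of the characteristic polynomial one at a time. Young [9] and Dostál [3] derive norm bounds for powers from explicit formulas in the eigenvalues. Part 2 of the proof below is Putzer's device with norms taken at each step.

## 3. Simplification

Let $S$ be the *shift* that sends a sequence $t_0,t_1,\ldots$ to $t_1,t_2,\ldots\,$. Recurrence (2) then says that $P(A,S)$ annihilates the residual sequence $r$. The simplification comes from asking what the scalar operator $P(\lambda,S)$ does to the same sequence. It produces a factor $A-\lambda$.

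The stationary 2nd order method, $x_n=\alpha r_{n-1}+\beta x_{n-1}+(1-\beta)x_{n-2}$, shows the pattern. Here $P(\lambda,X)=X^2-(\beta-\alpha\lambda)X-(1-\beta)$, so
$$P(\lambda,S)\,r=[P(\lambda,S)-P(A,S)]\,r=-\alpha(A-\lambda)S\,r.$$
If $(A-\lambda_1)(A-\lambda_2)=0$, then
$$P(\lambda_1,S)P(\lambda_2,S)\,r=\alpha^2(A-\lambda_1)(A-\lambda_2)S^2\,r=0.$$
The operator on the left no longer involves $A$. Nothing changes if $\lambda_1=\lambda_2$, so defective matrices need no separate treatment.

In general the product runs over the roots of the minimal polynomial. It is the resultant, with respect to $\lambda$, of that polynomial and $P(\lambda,X)$. Elimination by resultants is classical. The contribution here is to use it in place of the spectral analysis in the earlier proofs, as Table 1 shows.

**Table 1.** *What each proof needs to obtain the residual bound from recurrence (2).*

| step | differentiation | companion matrix | this paper |
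|---|---|---|---|
| reformulate | residual polynomials and their derivatives | block matrix $C$ | identity (4) |
| locate the roots | polynomials of Jordan blocks | spectrum of $C$ | visible in (4) |
| bound the growth | closed forms, induction on derivatives | Jordan form of $C$, powers of its blocks | Pascal's rule |
| recover the given norm | undo a similarity | undo a similarity and the stacking | not needed |

The companion matrix proof is also short if the bound on matrix powers is quoted. But that bound is itself a case of the theorem: the method $x_n=x_{n-1}+r_{n-1}$ with $A=I-C$ has $r_n=C^nr_0$. Quoting it assumes the treatment of defective matrices. Proving it in Putzer's manner takes the work of Part 2 below, and the construction of $C$, its spectrum and the change of norms are then still required. Identity (4) replaces all three.

## 4. Constant Coefficients

This section states the main theorem, which is Theorem 2 of [6] with the polynomial made explicit and the case $R=0$ corrected. Let $s$ be the degree of the minimal polynomial of $A$, and put
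$$d=ms,\qquad K=\max\Big\{1,\ \sum_{j=1}^m\|P_j(A)\|\Big\}.$$
When $R>0$, define
$$Q(n)=\sum_{\ell=0}^{d-1}\binom n\ell\Big(1+\frac KR\Big)^{\ell}.\tag{3}$$
This is a polynomial in $n$ determined by $A$, the coefficients $c_{i,j}$ and the norm.

> **Theorem 1.** *Method (1) converges to a solution of $Ax=y$ for every $y$ and every choice of initial vectors if and only if $R<1$. If $R>0$, then for all such data and all $n\ge0$,*
> $$\|r_n\|\le\big(\|r_0\|+\cdots+\|r_{1-m}\|\big)\,Q(n)\,R^n,$$
> *and for nonsingular $A$ the same holds with errors in place of residuals. If $R=0$, then $x_n$ is the exact solution for all $n\ge d$* (proved in Appendix 1).

The exception for $R=0$, which [6] omits, is unavoidable. Apply $x_n=x_{n-1}+r_{n-1}$ with
$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad r_0=\begin{bmatrix}0\\1\end{bmatrix}.$$
Then $P(1,X)=X$, so $R=0$, and any bound of the stated form would force $r_1=0$. Yet $r_1=(I-A)r_0\ne0$. The proof does show that the bounds hold in this case with any positive number substituted for $R$.

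A second example shows that the degree $d-1$ cannot be lowered for any $m$ and $s$. Take $A=I+E$ with $E^s=0$ and $E^{s-1}v\ne0$ for some vector $v$. For $0<\gamma<1$, let
$$P(\lambda,X)=(X-\gamma)^m+(1-\gamma)^m(\lambda-1).$$
This defines a homogeneous method because $P(0,1)=0$, and its rate is $R=\gamma$. Start with $r_0=v$ and the other initial residuals zero, and index the sequence from $1-m$. Recurrence (2) reads $(S-\gamma)^mr=-(1-\gamma)^mEr$. Hence $(S-\gamma)^dr=0$, while $(S-\gamma)^{d-1}r$ begins with a nonzero multiple of $E^{s-1}v$. The sequence $\gamma^{-n}r_n$ therefore has vanishing differences of order $d$ but not of order $d-1$, so it is a polynomial in $n$ of degree exactly $d-1$.

## 5. Varying Coefficients

Grcar's other theorem [6, Theorem 1] guarantees progress for methods that choose their coefficients by minimization. It is included for completeness. The original proof optimizes one step length for the residual and another for the error. A fixed step length serves for both. That argument is not new, since Eisenstat, Elman and Schultz [4] use it for the case $F(A)=A$.

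> **Theorem 2.** *Let $F$ be a polynomial of degree at most $k$ with $F(0)=0$, and suppose $H=(F(A)+F(A)^*)/2$ is positive or negative definite. Let $\mu$ be the least magnitude of an eigenvalue of $H$. For every $x_n$, some $x_{n+1}$ in $x_n+\operatorname{span}\{r_n,Ar_n,\ldots,A^{k-1}r_n\}$ satisfies both $\|r_{n+1}\|_2\le\rho\|r_n\|_2$ and $\|e_{n+1}\|_2\le\rho\|e_n\|_2$, where $\rho=\sqrt{1-\mu^2/\|F(A)\|_2^2}<1$* (proved in Appendix 1).

## Appendix 1. Proofs

Each theorem is repeated here before its proof. The quantities $d$, $K$ and $Q$ are those of Section 4.

> **Theorem 1.** *Method (1) converges to a solution of $Ax=y$ for every $y$ and every choice of initial vectors if and only if $R<1$. If $R>0$, then for all such data and all $n\ge0$,*
> $$\|r_n\|\le\big(\|r_0\|+\cdots+\|r_{1-m}\|\big)\,Q(n)\,R^n,$$
> *and for nonsingular $A$ the same holds with errors in place of residuals. If $R=0$, then $x_n$ is the exact solution for all $n\ge d$.*

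*Proof.* Let $t_n$ be the residuals or, for nonsingular $A$, the errors, and put $\sigma=\|t_0\|+\cdots+\|t_{1-m}\|$. On vector sequences indexed by $n\ge0$, let $A$ act term by term and let $(St)_n=t_{n+1}$. Then $A$ and $S$ commute, and (2) gives $P(A,S)\,t=0$.

*Part 1.* The matrix is eliminated first. Factor its minimal polynomial, so that
$$(A-\lambda_1)\cdots(A-\lambda_s)=0.$$
Each $\lambda_i$ is an eigenvalue, since a nonsingular factor could be cancelled. Then
$$\prod_{i=1}^sP(\lambda_i,S)\;t=\prod_{i=1}^s\big[P(\lambda_i,S)-P(A,S)\big]\;t=0.\tag{4}$$
The first equality holds because the operators commute and $P(A,S)\,t=0$. The second holds because the $i$th bracket equals $\sum_j[P_j(A)-P_j(\lambda_i)]S^{m-j}$, which has the factor $A-\lambda_i$, and these factors multiply to zero.

Each $P(\lambda_i,X)$ is monic of degree $m$. Splitting it into linear factors turns (4) into
$$(S-z_1)\cdots(S-z_d)\,t=0,\qquad\text{with all }|z_i|\le R.$$
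If $R=0$, this says $t_n=0$ for $n\ge d$, as claimed.

*Part 2.* Suppose $R>0$, and apply the factors one at a time. Put $u^{(0)}=t$ and $u^{(i)}=(S-z_i)u^{(i-1)}$, taking $z_i=0$ for $i>d$. Thus $u^{(i)}=0$ for $i\ge d$, and
$$\|u^{(i)}_{n+1}\|\le R\,\|u^{(i)}_n\|+\|u^{(i+1)}_n\|.$$
Induction on $n$ with Pascal's rule gives, for all $i$,
$$\|u^{(i)}_n\|\le\sum_{\ell=0}^n\binom n\ell R^{n-\ell}\,\|u^{(i+\ell)}_0\|.\tag{5}$$

A crude bound suffices for the terms on the right. Each step of (2) enlarges the greatest norm so far by at most the factor $K$, so $\|t_n\|\le\sigma K^n$. Each factor $S-z_i$ multiplies a bound of this form by at most $K+R$, so $\|u_0^{(\ell)}\|\le\sigma(K+R)^\ell$. The terms with $\ell\ge d$ vanish, so (5) with $i=0$ gives
$$\|t_n\|\le\sigma\sum_{\ell=0}^{d-1}\binom n\ell R^{n-\ell}(K+R)^\ell=\sigma\,Q(n)\,R^n.$$

*Part 3.* Suppose $R<1$. Since $P(0,1)=1-\sum_jc_{0,j}=0$, zero is not an eigenvalue of $A$. So $A$ is nonsingular, and $e_n\to0$ by Parts 1 and 2.

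Conversely, suppose the method converges to a solution for all data. Every system $Ax=y$ is then solvable, so $A$ is nonsingular. Let $Av=\lambda v$ with $v\ne0$, and let $P(\lambda,z)=0$. For $y=0$, method (1) reduces to $x_n=\sum_jP_j(A)x_{n-j}$, which is satisfied by $x_n=z^{n+m-1}v$, $n\ge1-m$. These iterates must tend to the only solution, $0$, so $|z|<1$. Hence $R<1$. ∎

> **Theorem 2.** *Let $F$ be a polynomial of degree at most $k$ with $F(0)=0$, and suppose $H=(F(A)+F(A)^*)/2$ is positive or negative definite. Let $\mu$ be the least magnitude of an eigenvalue of $H$. For every $x_n$, some $x_{n+1}$ in $x_n+\operatorname{span}\{r_n,Ar_n,\ldots,A^{k-1}r_n\}$ satisfies both $\|r_{n+1}\|_2\le\rho\|r_n\|_2$ and $\|e_{n+1}\|_2\le\rho\|e_n\|_2$, where $\rho=\sqrt{1-\mu^2/\|F(A)\|_2^2}<1$.*

*Proof.* Change the sign of $F$, if necessary, to make $H$ positive definite. Write $F(X)=XG(X)$ and $B=F(A)$. If $Av=0$, then $v^*Hv=\operatorname{Re}(v^*Bv)=0$, so $A$ is nonsingular. With $\alpha=\mu/\|B\|_2^2$, every vector $v$ satisfies
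$$\|(I-\alpha B)v\|_2^2=\|v\|_2^2-2\alpha\,v^*Hv+\alpha^2\|Bv\|_2^2\le\Big(1-\frac{\mu^2}{\|B\|_2^2}\Big)\|v\|_2^2.$$
The vector $x_{n+1}=x_n+\alpha\,G(A)\,r_n$ lies in the required space, and it has $r_{n+1}=(I-\alpha B)r_n$ and $e_{n+1}=(I-\alpha B)e_n$. ∎
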